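# Order-Optimal Safety Margins for Adaptation with Multiplicative Uncertainties and Bounded Sensor Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that does not know how its inputs act must keep some distance from the boundary of the safe set while it learns. We determine the worst-case size of this margin up to absolute constants. The derivative of the safety index is assumed affine in $p\ge2$ unknown parameters of norm at most $R$. The index is sampled sufficiently fast with bounded error $\delta$, and a controller that knew the parameters could decrease it at rate $\eta\le R/4$ within the input limits. The least margin is then of order $p^{3/2}\delta\log(R/\eta)$, provided that the additive disturbance is below a small multiple of $\eta/\sqrt p$ and the parameters vary more slowly than a small multiple of $\eta^2/(p^{3/2}\delta)$. It is attained by adding a log-determinant penalty to the safety index. No known control direction, small uncertainty, persistent excitation or backup controller is needed. Both provisos have the correct order: larger disturbances make the margin grow exponentially, and sufficiently fast variation makes it infinite. The lower bounds also hold for randomized controllers that may fail with probability $1/3$.

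## 1. INTRODUCTION

Safe adaptation is hardest when the uncertainty multiplies the input. The controller then learns which input is safe only by applying inputs and watching the response, and the state may approach the unsafe set in the meantime. Some safety margin has to be reserved for this process. This paper determines how much, and when no amount is enough.

The question arises from the Robust Safe Set Algorithm (RSSA) of Noren et al. (2019). That work adds an uncertainty penalty $\phi_\alpha$ to a safety index $\phi$ and applies an input that is safe for every candidate model. It assumes unbounded inputs and sufficiently small uncertainty. Its guarantee holds for any smooth nonnegative penalty, including zero, so it does not say what the penalty should be.

Other adaptive designs tighten a barrier function according to the estimation error (Taylor and Ames, 2020; Lopez et al., 2021). Uncertain input gains have been handled by assuming or synthesizing a robustly feasible constraint (Wei et al., 2023; Mesbah and Verginis, 2026), a robust backup controller (Daş et al., 2026), or known sign information (Ray et al., 2024; Lanza et al., 2025). Capone et al. (2025) explore when the robust constraint becomes infeasible, and obtain sufficient conditions for high-probability safety from noisy derivative measurements. Ho et al. (2021) handle large uncertainty by acting on any suitably chosen model that is consistent with the data.

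Much less is known about necessity. Ray et al. (2024) show that a single sample cannot ensure safety, and Saligrama (2026) gives information-theoretic limits on the performance of uniformly safe policies. Xie and Guo (2000) find the largest uncertainty that feedback can tolerate in a scalar discrete-time model. Ho (2026) computes the exact worst-case peak for a scalar system with one unknown pole, a known input gain and exact measurements. To our knowledge, no matching bounds on the safety margin were available for several unknown parameters that multiply the input.

Under the assumptions of Section 2, we prove the following.

1. With small disturbance and slow parameter variation, the least worst-case margin is of order $p^{3/2}\delta\log(R/\eta)$. It is attained by a penalty $\phi_\alpha$ proportional to $\sqrt p\,\delta$ times a regularized log-volume of the parameter uncertainty.
2. The fastest tolerable parameter variation is of order $\eta^2/(p^{3/2}\delta)$.
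3. An additive disturbance of size $w\le\eta$ forces a margin exponential in $pw^2/\eta^2$. For constant parameters and $\eta/\sqrt p\le w\le\eta/20$, this exponent is correct up to a factor of order $\log(\eta/w)$.

A controller that knows the parameters and samples fast enough needs a margin of only $3\delta$ in all three regimes.

The upper bounds combine consistent-model control with classical ellipsoidal estimation (Schweppe, 1968; Fogel and Huang, 1982) and a determinant count of the kind used by Russo and Van Roy (2013). The exponent $3/2$ also appears in Nazarov's theorem that a curve in $\mathbb R^p$ whose convex hull contains the unit ball has length at least $cp^{3/2}$ (Ghomi and Wenk, 2022; see also Antoniadis et al., 2022). That theorem concerns one fixed curve, whereas a controller reacts to its measurements. Our main tool is therefore a causal coding lemma, which yields all three lower bounds. The $\sqrt p$ threshold for disturbances parallels the known one for misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020).

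## 2. PROBLEM DESCRIPTION

Consider a system $\dot x=f(x,\xi)+g(x,\xi)u$ with a compact input set $U\subset\mathbb R^m$ and an unknown parameter $\xi\in\mathbb R^p$. Safety means $\phi(t):=\phi(x(t))\le0$. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line.

At each sample $t_k=kh$ the controller receives a measurement $y_k$ of $\phi(t_k)$, a reference input $u_k^r\in U$, and continuous maps $a_k:U\to\mathbb R$ and $Y_k:U\to\mathbb R^p$. It selects $u_k\in U$. Almost everywhere on $[t_k,t_{k+1})$,

$$\dot\phi(t)=a_k(u_k)+Y_k(u_k)\cdot\xi(t)+d(t).\tag{1}$$

If $f$ and $g$ are affine in $\xi$, then $a_k$ and $Y_k$ come from the Lie derivatives at the measured state. The term $d$ collects disturbances and errors in these maps, including their variation between samples. No regularity in $k$ is required. We assume the following, with known constants and $\delta,\eta>0$.

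- **A1.** $\|Y_k(u)\|\le1$. The path $\xi(t)$ is $\nu$-Lipschitz and stays in a known compact set $\Xi\subseteq\{\|\xi\|\le R\}$, which need not be convex.
- **A2.** $|y_k-\phi(t_k)|\le\delta$ and $|d(t)|\le w$.
- **A3.** For every $k$ and $\xi\in\Xi$, some $u\in U$ satisfies $a_k(u)+Y_k(u)\cdot\xi\le-\eta$.
- **A4.** $h\,(|a_k(u)+Y_k(u)\cdot\xi|+w)\le\delta$ for all $k$, $u\in U$ and $\xi\in\Xi$.

The input in A3 may depend on $\xi$. Prior models for which the index is not valid can be removed from $\Xi$, so A3 is in effect an assumption on the true plant only. Assumption A4 says that $\phi$ moves by at most $\delta$ per step. Together they give $h\le\delta/\eta$.

**Definition 1 (Safety margin).** A controller has margin $\mu$ if, for all admissible parameters, disturbances, measurement errors and reference inputs:

1. $\phi(0)\le-\mu$ implies $\phi(t)\le0$ for all $t\ge0$;
2. $u_k=u_k^r$ whenever $\phi(t_k)<-\mu$.

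Let $\mu^*=\mu^*(p,R,\eta,\delta,w,\nu)$ be the supremum, over all systems satisfying A1–A4, of the infimum of achievable margins.

## 3. REVIEW OF SAFE CONTROL

Near the boundary, the Safe Set Algorithm (Liu and Tomizuka, 2014) projects $u_k^r$ onto

$$\mathcal U_k(\xi)=\{u\in U: a_k(u)+Y_k(u)\cdot\xi\le-\eta\}.$$

Suppose that $\xi(t_k)$ is known and $w+\nu h\le\eta$. Projecting whenever $y_k\ge-2\delta$ then gives margin $3\delta$. Indeed, $\phi$ does not increase on a projected step, and every other step starts below $-\delta$.

The RSSA uses an input in $\bigcap_{\xi\in\Xi}\mathcal U_k(\xi)$. Noren et al. (2019) prove feasibility for unbounded inputs under a cone condition: the candidate vectors $L_g\phi$ are bounded away from zero and form uniformly acute angles. The intersection is also nonempty, by the minimax theorem, if $U$ is convex, the maps are affine in $u$, and A3 holds on the convex hull of $\Xi$.

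In general the intersection is empty. An example is the scalar plant

$$\phi=x,\qquad \dot x=a-\xi\cdot u+d,\qquad u\in U\subseteq\{u\in\mathbb R^p:\|u\|\le1\},\tag{2}$$

with known $a>0$ and $\Xi=-\Xi$. Every input increases $\phi$ under some candidate model. All our lower bounds use plants of this form.

## 4. ELLIPSOIDAL SAFE SET ALGORITHM

### 4.1 Composite safety index design

The algorithm acts on a single model until the measurements refute it. The penalty is chosen so that each refutation lowers $\phi_\alpha$ by more than the wrong model has raised $\phi$.

For $P\succ0$ and $\lambda>0$, write

$$\mathcal E(\bar\xi,P)=\{\xi:(\xi-\bar\xi)^TP^{-1}(\xi-\bar\xi)\le1\},\qquad \Gamma(P)=\log\det(I+P/\lambda^2).$$

**Lemma 1 (Ellipsoid updates).** *Let $\mathcal E=\mathcal E(\bar\xi,P)\subset\mathbb R^n$.*

*(a) Let $\kappa>0$, $o\in\mathbb R$, and suppose $s:=(z^TPz)^{1/2}\ge\max\{6\sqrt n\,\kappa,\lambda\|z\|\}$. Set*

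$$\bar\xi^+=\bar\xi+\frac{o-z\cdot\bar\xi}{2s^2}Pz,\qquad P^+=\Big(1+\frac{\kappa^2}{s^2}\Big)\Big(P-\frac{Pzz^TP}{2s^2}\Big).$$

*Then $\mathcal E\cap\{\xi:|z\cdot\xi-o|\le\kappa\}\subseteq\mathcal E(\bar\xi^+,P^+)$ and $\Gamma(P^+)\le\Gamma(P)-1/4$.*

*(b) Let $\epsilon\ge0$ and $P^+=(1+\epsilon)(P+\epsilon\lambda^2I)$. Then $\mathcal E(\bar\xi,P^+)$ contains every point within $\epsilon\lambda$ of $\mathcal E$, and $\Gamma(P^+)\le\Gamma(P)+2n\epsilon$.*

Appendix A contains the proof. Put $D=\sqrt p\,\delta$ and $\lambda=\eta/12$, and define

$$\phi_\alpha(P)=220D\,(1+\Gamma(P)).\tag{3}$$

### 4.2 The algorithm

Time is divided into epochs. For an epoch opened at $t_{k_0}$, define at each sample $t_k$

$$T=t_k-t_{k_0},\qquad z=h\sum_{j=k_0}^{k-1}Y_j(u_j),\qquad o=y_k-y_{k_0}-h\sum_{j=k_0}^{k-1}a_j(u_j).$$

By (1), A1 and A2,

$$\|z\|\le T,\qquad |o-z\cdot\xi(t_{k_0})|\le2\delta+wT+\nu T^2/2.\tag{4}$$

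**Algorithm 1.** Start with $\mathcal E=\mathcal E(0,R^2I)$, choose $\hat\xi\in\Xi$, and open an epoch. At each sample:

1. Compute $T$, $z$ and $o$.
2. If $|o-z\cdot\hat\xi|\ge40D$, make a *cut*: update $\mathcal E$ by Lemma 1(a) with $\kappa=3\delta$.
3. If a cut was made or $T\ge200D/\eta$, close the epoch:
   - Update $\mathcal E$ by Lemma 1(b) with $\epsilon=\nu T/\lambda$.
   - If now $\Gamma(P)>\Gamma(R^2I)$, restore the initial ellipsoid.
   - Choose any $\hat\xi\in\Xi\cap\mathcal E$ and open a new epoch.
4. If $y_k+\phi_\alpha(P)<0$, apply $u_k^r$. Otherwise apply a point of $\mathcal U_k(\hat\xi)$ nearest to $u_k^r$.

Step 4 is always feasible by A3. The analysis uses the conditions

$$w\le\frac{\eta}{500\sqrt p},\qquad \nu\le\frac{\eta^2}{10^5\,p^{3/2}\delta}.\tag{5}$$

Let $e(t)$ be the accumulated model error, defined by $e(0)=0$ and $\dot e=\dot\phi-a_k(u_k)-Y_k(u_k)\cdot\hat\xi$. Let $\phi_\alpha(t)$ be the penalty used in step 4 at sample $t$.

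**Lemma 2 (Error budget).** *Assume A1–A4 and (5). Whatever inputs are applied, steps 1–3 are well defined, and for all samples $t'\le t$,*

$$|e(t)-e(t')|+\phi_\alpha(t)-\phi_\alpha(t')\le188D+\tfrac12\eta(t-t').\tag{6}$$

*Moreover, $\phi_\alpha$ increases by at most $21D$ at any one sample.*

See Appendix B. Inequality (6) replaces an excitation condition. The estimate need not converge, since model error beyond half of the dissipation rate is offset by a fall in the penalty, up to a fixed constant.

**Theorem 1 (Safety guarantee of Algorithm 1).** *Under A1–A4 and (5), Algorithm 1 has margin*

$$\mu_1=\delta+220\sqrt p\,\delta\Big(1+p\log\big(1+144R^2/\eta^2\big)\Big).$$

Appendix C gives the proof.

### 4.3 Large additive uncertainty

For constant parameters, safety remains possible for every $w<\eta$, with a larger margin.

**Lemma 3 (Large disturbances).** *Assume A1–A4 with $\nu=0$, $0<w<\eta$ and $R\ge4\eta$. Let $r\ge1$ be an integer such that $(\eta/w)^r\ge6\sqrt n$, where $n=\binom{p+r}{r}$. Then some controller has margin at most $C\delta\,(\eta/w)\,rn\log(R/\eta)$.*

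The controller is constructed in Appendix D.

## 5. LIMITS OF SAFE ADAPTATION

### 5.1 An accurate but uninformative sensor

We construct sensors that are accurate to $\delta$ but can produce only a small number of different records.

A *sender* knows a vector $\psi$ in the unit ball of a Euclidean space. A 1-Lipschitz curve $\gamma$ in that space, with $\gamma(0)=0$, is revealed progressively to the sender and to a *receiver*. The curve may depend on earlier messages. In a *causal code*, a message sent at $s$ depends only on the sender's initial knowledge and $\gamma|_{[0,s]}$. The receiver's output at $s$ depends only on its own initial knowledge, $\gamma|_{[0,s]}$ and the messages so far. Put $\varepsilon=\delta/4$.

**Lemma 4 (Causal coding).**

*(a) Let $1\le S\le N$ with $N$ an integer, and let $\ell=\varepsilon\sqrt S$. There is a causal code on $[0,N\ell]$ whose complete message string lies in a fixed set of size at most $(28N/S)^{2S}$, with the following property. For $s\in[i\ell,(i+1)\ell]$, the output $F_i(s)$ is within $3\varepsilon$ of $\psi\cdot(\gamma(s)-\gamma(i\ell))$. At $s=(i+1)\ell$ it is within $\varepsilon$.*

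*(b) Let $n\ge1$ be an integer. Suppose the sender knows a number $x_0$ and both parties share an estimate within $\varepsilon$ of it. There is a causal code, with strings in a fixed set of size at most $2^{11n}\le e^{8n}$, that tracks $x_0+\psi\cdot\gamma(s)$ within $\delta$ on $[0,n^{3/2}\varepsilon]$ and within $\varepsilon$ at the endpoint.*

This is proved in Appendix E. Thus a curve of length $\Lambda\ge\delta$ needs only $O((\Lambda/\delta)^{2/3})$ bits, in any dimension.

In the applications, $\gamma$ is computed from the inputs, and the sensor displays the receiver's output plus known terms. Once the controller's random seed is fixed, induction over the samples shows that **the entire input signal is a function of the message string**. Hence the controller can generate only as many input signals as there are strings.

### 5.2 Lower bounds

The next three lemmas concern the plant (2). They hold for every $h>0$ and every controller, possibly randomized, even if it knows $x(0)$. The parameter is drawn independently of the controller's seed. The measurement error and the disturbance depend only on the parameter and past inputs. We say that $x$ *rises by* $H$ if $x(t)\ge x(0)+H$ for some $t$.

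**Lemma 5 (Size of the uncertainty).** *There is an absolute constant $q\in(0,1)$ with the following property. Let $p\ge2$, $a=R-\eta$ and $d=0$. Let $U$ be the unit ball, and let $\xi$ be constant and uniform on the sphere of radius $R$. If an integer $K\ge1$ satisfies $q^{2K}R\ge10\eta$, there is a $\delta$-accurate sensor under which $x$ rises by $q^2Kp^{3/2}\delta/80$ with probability at least $1-2^{-pK}$.*

**Lemma 6 (Additive uncertainty).** *Let $a=2\eta$, $0\le w\le\eta$ and $U=[-p^{-1/2},p^{-1/2}]^p$. Let $\xi$ be constant and uniform on $\{\pm4\eta/\sqrt p\}^p$. There are a $\delta$-accurate sensor and a disturbance $|d|\le w$ under which $x$ rises by $c\,p^{3/2}\delta\exp(c\,pw^2/\eta^2)$ with probability at least $1/2$.*

**Lemma 7 (Parameter variation).** *Let $p\ge2$, $a=\eta$, $d=0$, $U=[-p^{-1/2},p^{-1/2}]^p$ and $\nu\ge C\eta^2/(p^{3/2}\delta)$. There is a compact set $\Xi\subseteq\{\|\xi\|\le4\eta\}$ satisfying A3 with the following property. For all $H,\zeta>0$, there are a random $\nu$-Lipschitz path in $\Xi$ and a $\delta$-accurate sensor under which $x$ rises by $H$ with probability at least $1-\zeta$.*

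The proofs are in Appendices F–H. Together with Section 4 they give the main result.

**Theorem 2 (Least safety margin).** *Let $p\ge2$, $R\ge4\eta$ and $0\le w\le\eta$.*

1. *If (5) holds, then*
$$c\,p^{3/2}\delta\log\frac R\eta\;\le\;\mu^*\;\le\;C\,p^{3/2}\delta\log\frac R\eta .$$
*The lower bound holds for all $w$ and $\nu$.*
2. *If $\nu\ge C\eta^2/(p^{3/2}\delta)$, then $\mu^*=\infty$, even for $w=0$.*
3. *For all $\nu$, we have $\mu^*\ge c\,p^{3/2}\delta\exp(c\,pw^2/\eta^2)$. If $\nu=0$, then $\mu^*<\infty$ for every $w<\eta$, and*
$$\mu^*\le\delta\,(\eta/w)^{Cpw^2/\eta^2}\log\frac R\eta\qquad\text{for }\ \frac{\eta}{\sqrt p}\le w\le\frac{\eta}{20}.$$

*All the lower bounds remain valid for randomized controllers that only have to meet the first requirement of Definition 1, and only with probability $2/3$.*

Appendix I assembles the proof. Lemma 5 has two further consequences.

First, the cone condition of the RSSA does not remove the cost once inputs are bounded. Restrict $\xi/R$ to the points of the unit sphere within distance $1/2$ of a fixed unit vector. Any two candidates for $L_g\phi$ then form an angle below $60^\circ$. This cap has measure at least $5^{-p}$, because $5^p$ such caps cover the sphere. The same rise therefore occurs with conditional probability at least $1-5^p2^{-pK}$, which exceeds $1/2$ for $K\ge3$.

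Second, the proof of Lemma 5 also applies with $\eta=0$, and then every $K$ is allowed. The non-strict condition $\min_u\dot\phi\le0$ therefore guarantees no finite margin for $p\ge2$, however small $\delta>0$ is.

## 6. SAFE ADAPTATION FOR ROBOTIC ARMS

For an arm with joint angles $\theta$ and inertia matrix $M$, we have $L_g\phi=(\partial\phi/\partial\dot\theta)M^{-1}$. This is not affine in the link masses. Since Theorem 1 allows varying parameters, we can take the Lie derivatives themselves as the parameter. Scale $U$ into the unit ball and set

$$p=m+1,\qquad \xi(t)=\sqrt2\,(L_f\phi,L_g\phi),\qquad Y_k(u)=(1,u)/\sqrt2,\qquad a_k=0.$$

**Corollary 1 (Safety without a model).** *Let $\dot\phi=L_f\phi+L_g\phi\cdot u$, with $\phi$ measured within $\delta$. Let $\mu_1$ be as in Theorem 1 with $p=m+1$. Suppose that, under any input and on any time interval where $-\mu_1-4\delta\le\phi\le0$, the signal $\xi(t)$ is $\nu$-Lipschitz, has norm at most $R$, and satisfies $L_f\phi+\min_{u\in U}L_g\phi\cdot u\le-\eta$. If*

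$$hR\le\delta\qquad\text{and}\qquad10^5(m+1)^{3/2}\nu\delta\le\eta^2,$$

*then a controller that uses only $U$, these constants, $y_k$ and $u_k^r$ has margin $\mu_1+3\delta$.*

See Appendix J. The corollary covers torque-limited arms with mass intervals of any width, as long as the true arm meets the stated conditions. The bounds $R$ and $\nu$ are finite when the state, including that of the obstacle, stays in a compact region where $\phi$ and the dynamics are smooth.

For $m\ge2$ and $R\ge8\eta$, the plants of Lemmas 5–7 with $p=m$ and $d=0$ meet the conditions on $\xi(t)$, after constant-factor changes of $R$ and $\nu$. For a controller that knows only these bounds, both the margin $m^{3/2}\delta\log(R/\eta)$ and the required accuracy $\delta\lesssim\eta^2/(m^{3/2}\nu)$ therefore have the best possible order.

## 7. CONCLUSIONS AND LIMITATIONS

Under A1–A4 and (5), the penalty (3) makes the composite safety index safe even when no input is safe for all candidate models. For $p\ge2$ and $R\ge4\eta$, no controller improves its worst-case margin by more than a constant factor, and the two conditions in (5) have the correct order.

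The constants are far from optimized, especially in Lemma 5, so the bounds describe scaling and are not tuning rules. They are worst-case over systems, and mechanical structure or extra sensors may allow less. The lower bounds use errors that depend on past inputs and do not cover independent noise. Finding a point of $\Xi\cap\mathcal E$ may be computationally hard. In Corollary 1 with polytopic $U$, it takes one convex feasibility problem per vertex. Finally, a valid safety index is assumed to be given.

## Appendix A. PROOF OF LEMMA 1

(a) On the intersection,

$$(\xi-\bar\xi)^TP^{-1}(\xi-\bar\xi)+(z\cdot\xi-o)^2/s^2\le1+\kappa^2/s^2 .$$

Put $P'=(P^{-1}+zz^T/s^2)^{-1}=P-Pzz^TP/(2s^2)$. The left side is a nonnegative quadratic minimized at $\bar\xi^+$, so it is at least $(\xi-\bar\xi^+)^TP'^{-1}(\xi-\bar\xi^+)$. This proves the inclusion.

Let $Q=P+\lambda^2I$. We have $z^TQz\le2s^2$, and Cauchy–Schwarz gives $s^4\le(z^TPQ^{-1}Pz)(z^TQz)$. Hence

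$$\Gamma(P')-\Gamma(P)=\log\Big(1-\frac{z^TPQ^{-1}Pz}{2s^2}\Big)\le\log\frac34 .$$

Multiplying $P'$ by $1+\kappa^2/s^2$ increases $\Gamma$ by at most $n\kappa^2/s^2\le1/36$. Finally, $\log(3/4)+1/36<-1/4$.

(b) For every $v$, Cauchy–Schwarz gives

$$\big(\sqrt{v^TPv}+\epsilon\lambda\|v\|\big)^2\le(1+\epsilon)\big(v^TPv+\epsilon\lambda^2\|v\|^2\big).$$

Comparing support functions proves the inclusion. The bound on $\Gamma$ follows from $P^++\lambda^2I\preceq(1+\epsilon)^2(P+\lambda^2I)$. ∎

## Appendix B. PROOF OF LEMMA 2

Since $h\le\delta/\eta$, every epoch has length $T\le201D/\eta$. By (5), $wT\le\delta/2$ and $\nu T^2/2\le\delta/2$. Thus (4) gives $|o-z\cdot\xi(t_{k_0})|\le3\delta$.

We show by induction that $\xi(t_{k_0})\in\mathcal E$ whenever an epoch opens. This holds initially. At a cut, both $\hat\xi$ and $\xi(t_{k_0})$ lie in $\mathcal E$, so

$$2s\ge|z\cdot(\hat\xi-\xi(t_{k_0}))|\ge40D-3\delta\ge36D .$$

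Therefore $s\ge18D=6\sqrt p\,\kappa$, and also $\lambda\|z\|\le201D/12\le s$. Lemma 1(a) applies, and the new ellipsoid retains $\xi(t_{k_0})$. The parameter moves by at most $\nu T$ during the epoch, so after step 3 the ellipsoid contains its current value. In particular $\Xi\cap\mathcal E\ne\emptyset$.

At a sample $t$ of the epoch, $e(t)-e(t_{k_0})$ differs from $o-z\cdot\hat\xi$ by at most $2\delta$. By A4, one step changes $e$ by at most $2\delta$. No cut occurs before the closing sample, so at every sample of the epoch, including the closing one,

$$|e(t)-e(t_{k_0})|\le40D+4\delta\le44D.\tag{7}$$

Step 3 increases $\phi_\alpha$ by at most

$$220D\cdot2p\cdot12\nu T/\eta\le\eta T/10\le21D .$$

A cut lowers $\phi_\alpha$ by at least $55D$. An epoch that closes without a cut has $44D\le0.22\,\eta T$. In both cases the changes over a complete epoch satisfy

$$|\Delta e|+\Delta\phi_\alpha\le\eta T/2.\tag{8}$$

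Let $\tau'$ and $\tau$ be the opening times of the epochs in force after samples $t'$ and $t$. Sum (8) over the epochs between $\tau'$ and $\tau$, and apply (7) at $t'$ and $t$. The left side of (6) is then at most $88D+\eta(\tau-\tau')/2$. Since $\tau\le t$ and $t'-\tau'<200D/\eta$, this gives (6). ∎

## Appendix C. PROOF OF THEOREM 1

Call a sample *active* if $y_k+\phi_\alpha\ge0$. At all times $220D\le\phi_\alpha\le\mu_1-\delta$. A sample with $\phi<-\mu_1$ is therefore inactive, which is the second requirement of Definition 1.

Let $\phi(0)\le-\mu_1$. We show that $\phi\le-\delta$ at every sample. At an inactive sample, $\phi<\delta-220D\le-\delta$.

Let $t$ be active, and let $t'$ be the first sample of the run of consecutive active samples containing it. If $t'=0$, then $\phi(t')+\phi_\alpha(t')\le0$. Otherwise $\phi+\phi_\alpha<\delta$ at the preceding sample, and A4 and Lemma 2 give

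$$\phi(t')+\phi_\alpha(t')\le2\delta+21D\le23D .$$

On $[t',t]$ the model predicts a rate of at most $-\eta$, so $\phi(t)-\phi(t')\le-\eta(t-t')+e(t)-e(t')$. By (6),

$$\phi(t)+\phi_\alpha(t)\le211D-\tfrac12\eta(t-t').$$

Hence $\phi(t)\le-9D\le-\delta$. By A4, $\phi\le0$ between samples. ∎

## Appendix D. PROOF OF LEMMA 3

*The controller.* Set

$$M=4n\log\big(1+(18R^2/\eta^2)^r\big),\qquad \mu=5\delta(\eta/w)(M+1)+4\delta .$$

Call a sample active if $y_k\ge-\mu+\delta$. At inactive samples, apply $u_k^r$ and discard any open epoch. At active samples, open an epoch if none is open, and apply an input in $\mathcal U_k(\hat\xi)$.

With $\kappa=2\delta+wT$, a cut occurs when $|o-z\cdot\hat\xi|\ge(\eta/w)\kappa$. In that case, before choosing the input, store the constraint $|o-z\cdot\xi|\le\kappa$, choose $\hat\xi\in\Xi$ satisfying all stored constraints, and open a new epoch. The true parameter satisfies these constraints by (4).

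*The number of cuts.* We use tensor-power amplification, as in Alon (2009). Let $\hat\xi_j$ be the model refuted at the $j$th cut, and put

$$\alpha_j=(Rz_j,-o_j)/\kappa_j,\qquad \beta_j=(\hat\xi_j/R,1).$$

Then $|\alpha_j\cdot\beta_j|\ge\eta/w$, while $|\alpha_j\cdot\beta_i|\le1$ for $i>j$. Also $\|\beta_j\|^2\le2$. Since $\|z_j\|\le\kappa_j/w$ and $|o_j|\le R\|z_j\|+\kappa_j$, we have $\|\alpha_j\|\le3R/w$.

The tensors $A_j=\alpha_j^{\otimes r}$ and $B_j=\beta_j^{\otimes r}$ lie in the $n$-dimensional space of symmetric tensors. Work in this space with $\lambda=(\eta/(3R))^r$. All $B_i$ lie in $\mathcal E(0,2^rI)$. If $\mathcal E(0,P)$ contains $B_i$ for all $i\ge j$, then

$$(A_j^TPA_j)^{1/2}\ge|A_j\cdot B_j|\ge(\eta/w)^r\ge\max\{6\sqrt n,\lambda\|A_j\|\}.$$

Apply Lemma 1(a) with $z=A_j$, $o=0$ and $\kappa=1$. It gives a centered ellipsoid containing all $B_i$ with $i>j$, and $\Gamma$ falls by at least $1/4$. Since $\Gamma\ge0$, there are at most $4\Gamma(2^rI)=M$ cuts.

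*Safety.* At a sample of an epoch at which no cut occurs, the increase of $\phi$ since the epoch opened is at most

$$-\eta T+(\eta/w)(2\delta+wT)+2\delta=2\delta\eta/w+2\delta .$$

One more step adds at most $\delta$, so each epoch raises $\phi$ by at most $5\delta\eta/w$. A run of active samples starts with $\phi\le-\mu+3\delta$ and contains at most $M+1$ epochs. Thus $\phi\le-\delta$ at all active samples. At inactive samples $\phi<-\mu+2\delta\le-\delta$. Hence $\phi\le0$ throughout. Samples with $\phi<-\mu$ are inactive, so the margin is $\mu$. ∎

## Appendix E. PROOF OF LEMMA 4

The code runs a perceptron (Novikoff, 1962) on each level of a dyadic decomposition. Such decompositions are used in Nazarov's proof and, for running sums, by Dwork et al. (2010).

(a) At level $j\ge0$, divide $[0,N\ell]$ into $N2^j$ intervals of length $\ell_j=2^{-j}\ell$, and put $\varepsilon_j=2^{-j/2}\varepsilon$. Each level keeps its own estimate $\hat\psi$, initially zero.

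When an interval ends, let $v$ be the increment of $\gamma$ over it, so that $\|v\|\le\ell_j$. While $|(\psi-\hat\psi)\cdot v|>\varepsilon_j$, the sender updates

$$\hat\psi\leftarrow\hat\psi+\operatorname{sign}\big((\psi-\hat\psi)\cdot v\big)\,\varepsilon_jv/\ell_j^2 .$$

An update moves $(\psi-\hat\psi)\cdot v$ toward zero by at most $\varepsilon_j$, so all updates for this interval have the same sign. The message is their signed number. The receiver repeats the updates and records $\hat\psi\cdot v$, which is within $\varepsilon_j$ of $\psi\cdot v$.

Each update lowers $\|\psi-\hat\psi\|^2$ by at least $\varepsilon_j^2/\ell_j^2=2^j/S$. The messages of level $j$ therefore form an integer vector of length $N2^j$ and $\ell_1$-norm at most $S2^{-j}$. Levels with $2^j>S$ make no updates and record only zeros.

For $i\ell\le s<(i+1)\ell$, binary expansion partitions $[i\ell,s)$ into at most one interval from each level $j\ge1$. All these intervals have ended by $s$. Let $F_i(s)$ be the sum of their records. Its error is at most $\sum_{j\ge1}\varepsilon_j<3\varepsilon$. At $s=(i+1)\ell$, use the record of level zero.

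It remains to count the strings. Let $0<b\le n$ and $0<\zeta<1$. The number of vectors $v\in\mathbb Z^n$ with $\|v\|_1\le b$ is at most

$$\zeta^{-b}\sum_{v\in\mathbb Z^n}\zeta^{\|v\|_1}=\zeta^{-b}\Big(\frac{1+\zeta}{1-\zeta}\Big)^n .$$

Take $\zeta=b/(2n)\le1/2$. Since $\log\frac{1+\zeta}{1-\zeta}\le2.2\,\zeta$ in this range, the count is at most $(7n/b)^b$. The logarithm of the number of strings is thus at most

$$\sum_{j\ge0}S2^{-j}\log\frac{7\cdot4^jN}{S}=2S\log\frac{28N}{S}.$$

(b) Use (a) with $S=N=n$. Suppose the receiver knows $x_0+\psi\cdot\gamma(i\ell)$ within $\varepsilon$. Adding $F_i(s)$ gives an error of at most $4\varepsilon=\delta$ on the next segment, and at most $2\varepsilon$ at its end. The sender then transmits the sign of this error, and a shift by $\varepsilon$ restores accuracy $\varepsilon$. There are at most $(2\cdot28^2)^n\le2^{11n}$ strings. ∎

## Appendix F. PROOF OF LEMMA 5

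Rescale time so that $R=1$, fix the seed, and take $q=2^{-51}$. Then

$$\dot x=\rho(u)-\eta,\qquad \rho(u):=1-\xi\cdot u\ge\tfrac12\|u-\xi\|^2 .$$

*The sensor.* It works in blocks. At the start of a block the receiver knows $x$ within $\varepsilon$. It also knows a unit vector $b$ and a radius $r$ such that $v=\xi-b$ has norm at most $r$. Initially $b$ is arbitrary and $r=2$. Since $v\cdot b=-\|v\|^2/2$,

$$\rho(u)=1-b\cdot u+\psi\cdot Z(u),\qquad \psi=\Big(\frac{\|v\|^2}{2r^2},-\frac v{2r}\Big),\quad Z(u)=\big(r^2,\,2r(u-b)\big).$$

Here $\|\psi\|\le1$. From $\|u-b\|\le r+\sqrt{2\rho(u)}$ we obtain

$$r^2\le\|Z(u)\|\le3r^2+2r\sqrt{2\rho(u)}\le4r^2+2\rho(u).\tag{9}$$

Let $\gamma$ be the curve $\int Z(u)\,dt$, parametrized by arc length. The block ends when its length reaches $\Lambda=p^{3/2}\delta/4$. The sensor displays the output of Lemma 4(b), with $n=p$, plus the known term $\int(1-b\cdot u-\eta)\,dt$. It is $\delta$-accurate during the block and $\varepsilon$-accurate at its end.

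Let $T$ be the duration of the block and $\bar u$ the time average of the input. Since $\rho$ is affine, $x$ changes by $T\rho(\bar u)-\eta T$. By (9),

$$Tr^2\le\Lambda\le T\big(4r^2+2\rho(\bar u)\big).\tag{10}$$

Call the block a *success* if $\rho(\bar u)\le q^2r^2/2$, and report this with one more bit. After a success, replace $b$ by $\bar u/\|\bar u\|$ and $r$ by $qr$. This is valid because $\xi\cdot\bar u>0$ and $\|\bar u\|\le1$, so that

$$\big\|\xi-\bar u/\|\bar u\|\big\|^2\le2\rho(\bar u)\le q^2r^2 .$$

Otherwise keep $b$ and $r$. Stop after $K$ successes or $2K$ blocks, whichever comes first.

*Few successes force a rise.* Put $\beta=q^2\Lambda/40$. Every block has $r\ge2q^{K-1}$, so $q^2r^2\ge40\eta$. By (10), $\eta T\le\beta$. A success therefore lowers $x$ by at most $\beta$.

In any other block $r^2<2\rho(\bar u)/q^2$, and (10) gives $T\rho(\bar u)\ge q^2\Lambda/10=4\beta$. Such a block raises $x$ by at least $3\beta$. If fewer than $K$ of the $2K$ blocks are successes, then $x$ rises by $2K\beta=q^2Kp^{3/2}\delta/80$.

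*$K$ successes are unlikely.* After $K$ successes, $\xi$ is within $2q^K$ of the final $b$, which is a function of the message string. Each block has at most $2^{12p}$ strings, so there are at most $2^{24pK}$ in total. The part of the unit sphere inside a ball of radius $r$ has normalized measure at most $r^{p-1}$, by monotonicity of surface area for convex bodies. The probability of $K$ successes is therefore at most

$$2^{24pK}(2q^K)^{p-1}\le2^{24pK}\,2^{-50K(p-1)}\le2^{-pK}.\qquad∎$$

## Appendix G. PROOF OF LEMMA 6

Fix the seed. Write $\xi=4\eta\psi$, $s=4\eta t$ and $\gamma(s)=4\eta\int_0^tu\,dt'$. Then $\gamma$ is 1-Lipschitz. Since $w\le\eta$, at $s=\Lambda$ we have

$$x-x(0)\ge\Lambda/4-\psi\cdot\gamma(\Lambda).$$

For a fixed input signal, Hoeffding's inequality gives $\Pr\{\psi\cdot\gamma(\Lambda)\ge\Lambda/8\}\le e^{-p/128}$. Suppose the sensor has at most $e^{p/256}$ strings on $[0,\Lambda]$. A union bound then shows that

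$$x\text{ rises by }\Lambda/8\text{ with probability at least }1-e^{-p/256}.\tag{11}$$

Put $\omega=pw^2/(8192\eta^2)$. There are three cases.

*Case 1: $p<2048$.* Here $\omega<1$. Take $d=0$ and display $x(0)+2\eta t$ until $t=\delta/(4\eta)$. This sensor is $\delta$-accurate and independent of $\xi$. By the symmetry of $\xi$, the state rises by $\delta/2$ with probability at least $1/2$.

*Case 2: $p\ge2048$ and $\omega<5$.* Take $d=0$ and use Lemma 4(b) with $n=\lfloor p/2048\rfloor$. Then (11) holds with $\Lambda=n^{3/2}\delta/4\ge cp^{3/2}\delta$.

*Case 3: $\omega\ge5$.* Here $p\ge2048$. Use Lemma 4(a) with

$$S=\frac{16\eta^2}{w^2}=\frac p{512\,\omega},\qquad N=\Big\lfloor\frac{Se^\omega}{28}\Big\rfloor\ge\frac{Se^\omega}{56}\ge S .$$

There are at most $e^{2S\omega}=e^{p/256}$ strings. Each segment $[i\ell,(i+1)\ell]$ lasts a time $\varepsilon/w$. Its endpoint error

$$e_i=\psi\cdot\big(\gamma((i+1)\ell)-\gamma(i\ell)\big)-F_i((i+1)\ell)$$

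satisfies $|e_i|\le\varepsilon$. Take $d=0$ on segment $0$ and $d=we_i/\varepsilon$ on segment $i+1$. On segment $i$, display

$$x(0)+2\eta t-\sum_{j<i}F_j((j+1)\ell)-F_i(s).$$

The disturbance has cancelled all of $e_0,\dots,e_{i-2}$ and a fraction of $e_{i-1}$. The display is thus within $\varepsilon+3\varepsilon=\delta$ of $x$. Now (11) holds with

$$\Lambda=N\ell\ge S^{3/2}e^\omega\varepsilon/56\ge c\,p^{3/2}\delta\,e^{\omega/2}.\qquad∎$$

## Appendix H. PROOF OF LEMMA 7

*The parameter path.* Let $p'=\lfloor p/2\rfloor\ge p/3$, and define $T$ by $(24\eta T/\delta)^{2/3}=p/12288$. Fix an integer $J\ge1$. Let $\sigma_0,\dots,\sigma_J\in\mathbb R^p$ have independent uniform entries $\pm1/\sqrt{p'}$ on their supports. The support is the first $p'$ coordinates for even indices and the next $p'$ for odd indices. On $[0,JT]$ set

$$\xi(t)=4\eta\sum_{j=0}^J\chi_j(t)\sigma_j,\qquad \chi_j(t)=\max\{0,1-|t/T-j|\},$$

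and keep $\xi$ constant afterwards.

The set $\Xi$ of possible values is compact, does not depend on $J$, and lies in the ball of radius $4\eta$. Consecutive supports are disjoint, so

$$\max_{u\in U}\xi(t)\cdot u=\|\xi(t)\|_1/\sqrt p=4\eta\sqrt{p'/p}\ge2\eta .$$

This is A3. The Lipschitz constant of the path is $4\sqrt2\,\eta/T=C\eta^2/(p^{3/2}\delta)$.

*The sensor.* Let $\psi=(\sigma_0,\dots,\sigma_J)/\sqrt{J+1}$, a unit vector. Then $\int_0^t\xi\cdot u\,dt'=\psi\cdot\gamma$, where

$$\dot\gamma=4\eta\sqrt{J+1}\,(\chi_0u,\dots,\chi_Ju).$$

The speed of $\gamma$ is at most $4\eta\sqrt{J+1}$. After a linear change of time, $\gamma$ is 1-Lipschitz on an interval of length at most $6\eta TJ^{3/2}$. Lemma 4(b) with $n=\lceil Jp/12288\rceil$ therefore gives a $\delta$-accurate sensor on $[0,JT]$ with at most $e^{8+Jp/1536}$ strings.

*The rise.* Fix the seed. For a fixed input signal, $\int_0^{JT}\xi\cdot u\,dt$ is a weighted sum of independent signs. Since $\|\int\chi_ju\,dt\|\le T$, the squared weights sum to at most

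$$16\eta^2(J+1)T^2/p'\le96\eta^2JT^2/p .$$

By Hoeffding's inequality, the sum exceeds $\eta JT/2$ with probability at most $e^{-Jp/768}$. A union bound over the strings gives

$$\Pr\{x(JT)\ge x(0)+\eta JT/2\}\ge1-e^{8-Jp/1536}.$$

Taking $J$ large proves the claim. ∎

## Appendix I. PROOF OF THEOREM 2

*Lower bounds.* The plants of Lemmas 5–7 satisfy A1–A3 with $Y_k(u)=-u$, and they satisfy A4 for small $h$. Take $u_k^r=0$ and $x(0)=-\mu$. Suppose $x$ rises by some $H>\mu$ with probability at least $1/2$ over the parameter and the seed. Then for some fixed parameter path the controller is safe with probability at most $1/2<2/3$.

Lemma 7 thus gives part 2, and Lemma 6 gives the lower bound in part 3. For part 1, suppose first that $R/\eta\ge10/q^2$. The largest $K$ allowed in Lemma 5 is then at least $c\log(R/\eta)$. Otherwise $\log(R/\eta)\le C$, and Lemma 6 with $w=0$ suffices.

*Upper bounds.* Part 1 follows from Theorem 1, which also covers $w=\nu=0$ in part 3. For $0<w<\eta$, the hypothesis of Lemma 3 holds for large $r$, because $\binom{p+r}{r}$ is a polynomial in $r$.

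Finally, let $K=\eta/w\in[20,\sqrt p]$ and $r=\lceil200p/K^2\rceil\le201p/K^2$. Then $36e(1+p/r)\le K^2$, so

$$n=\binom{p+r}{r}\le\big(e(1+p/r)\big)^r\le(K/6)^{2r}.$$

Hence $6\sqrt n\le K^r$, and Lemma 3 gives

$$\mu^*\le C\delta\,rK^{2r+1}\log(R/\eta)\le\delta\,K^{Cp/K^2}\log(R/\eta).\qquad∎$$

## Appendix J. PROOF OF COROLLARY 1

Let $\Xi=\{\xi:\|\xi\|\le R,\ \min_{u\in U}Y_k(u)\cdot\xi\le-\eta\}$. Then A1–A4 and (5) hold with $w=0$ while $\phi$ is in the stated band. There $|\dot\phi|\le R\le\delta/h$.

Apply $u_k^r$ whenever $y_k<-\mu_1-2\delta$. This includes every sample with $\phi<-\mu_1-3\delta$. Such a step starts below $-\mu_1-\delta$, so by the speed bound it cannot pass $-\mu_1$.

On each maximal run of the remaining samples, use a freshly initialized Algorithm 1. The run starts with $\phi\le-\mu_1$, and all its samples have $\phi\ge-\mu_1-3\delta$. A step that starts in $[-\mu_1-3\delta,-\delta]$ stays in the band. The argument of Appendix C gives $\phi\le-\delta$ at the next sample of the run, and it uses the assumptions only up to that sample. Induction over the samples proves $\phi\le0$ for all time. ∎
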